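\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\pP}{\mathsf P}
\newcommand{\CP}{\mathcal C_{\mathsf P}}
\newcommand{\M}{\mathsf M}
\newcommand{\T}{\mathsf T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\dist}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\ges}{\gtrsim}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
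\DeclareMathOperator{\Lip}{Lip}

\title[Logarithmic corrections for bipartite problems]{Universality and logarithmic corrections for bipartite combinatorial optimization in low dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60D05, 90C27, 49Q22}
\keywords{Matching problem, bounded degree spanning tree, optimal transport, geometric probability}

\begin{document}

\begin{abstract}
We study the class of bounded degree optimization problems over two random point sets introduced by Goldman and Trevisan, in the dimensions $d=1,2$ that their theory leaves out. For uniform points and edge costs equal to lengths, we prove that for every problem in the class the ratio of its cost to the assignment cost converges to an isoperimetric constant $\sigma_1\ge0$ of the feasible graphs. For uniform points in the square and $p$-th powers of lengths, $p\ge1$, the full Ajtai--Koml\'os--Tusn\'ady correction appears if and only if a related constant $\sigma_p$ is positive. For $p>1$ the ratio converges to $\sigma_p$ under a local condition on the feasible graphs, and without that condition it may fail to converge.

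For $p=1$ in the square, every intermediate power of the logarithm occurs, and an integral condition gives a limit with no correction. The minimum spanning tree with degrees bounded by $\kappa\ge3$ has no correction for any $p\ge 1$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The theory that began with Beardwood, Halton and Hammersley \cite{BHH} shows that classical optimization problems over $n$ uniform points in $[0,1]^d$, with edge costs $|x-y|^p$, have optimal cost of order $n^{1-p/d}$, see \cite{St}. Suppose now that there are $n$ red and $n$ blue points and that edges must join different colours. Barthe and Bordenave \cite{BB} proved limit theorems at the same rate for a large class of such problems when $p<d/2$. Goldman and Trevisan \cite{GT} reached the range $1\le p<d$, for $d\ge3$.

The restriction on the dimension is necessary. For $d\le2$ the cost $\M^p$ of the assignment problem satisfies\footnote{We write $A\les B$ if $A\le CB$, with $C$ depending only on $p$, $d$, the problem and any parameter shown as a subscript. We write $A\asymp B$ if $A\les B\les A$.}
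\begin{equation}\label{eq:akt}
\EE\,\M^p\asymp nD_n^p,\qquad D_n=\begin{cases}n^{-1/2}&\text{if }d=1,\\ (\log n/n)^{1/2}&\text{if }d=2.\end{cases}
\end{equation}
The logarithm was found by Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. For $p=d=2$ the prediction of \cite{CLPS},
\begin{equation}\label{eq:ast}
\lim_{n\to\infty}\frac{\EE\,\M^2}{\log n}=\frac1{2\pi},
\end{equation}
was proved in \cite{AST}. Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} recently showed that $\EE\,\M^p/(nD_n^p)$ converges for every $p\ge1$ on the two-dimensional flat torus. See also \cite{HWWM} for $p=1$ on the square.

Much less is known for other problems. The travelling salesperson problem (TSP) and the $2$-factor problem cost asymptotically twice as much as the assignment \cite{CDGM,CCDM,AGT}. The lower bound there comes from splitting a feasible graph into two perfect matchings. On the other hand, the minimum spanning tree, whose degrees are unbounded, has no logarithmic correction \cite{CT}. Goldman and Trevisan \cite[Section 1.3, item 6]{GT} leave open whether the correction appears for other problems. We answer this question for their whole class, in which feasible graphs need not be regular or contain any perfect matching.

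\subsection{Main results}

A problem $\pP$ is a sequence $(\cF_n)_n$ of families of feasible subgraphs of the complete bipartite graph $\mathcal K_{n,n}$. \emph{Throughout, $\pP$ satisfies assumptions A1--A4 of \cite{GT}}: invariance under relabelling, spanning for $n\ge n_0$, bounded degree and local merging. They are recalled in Section~\ref{sec:cop}. For a family $Z$ of $n$ red and $n$ blue points in a metric space, $\CP^p(Z)$ is the least sum of $p$-th powers of edge lengths of a feasible graph. We write $\T^p(Z)$ for the least such sum over all paths through $Z$, regardless of colours.

Let $s=1$ on red vertices and $s=-1$ on blue ones. For a set $A$ of vertices of a graph, let $s(A)=\sum_{v\in A}s(v)$, and let $\partial A$ be the set of edges with exactly one end in $A$. We define
\begin{equation}\label{eq:sigma1}
\sigma_1=\lim_{b\to\infty}\inf\Big\{\frac{|\partial A|}{|s(A)|}\ :\ G\text{ feasible},\ A\subseteq V_G,\ |s(A)|\ge b\Big\}.
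\end{equation}
Our first result shows that, when the assignment is much more expensive than a path through the points, $\pP$ affects the leading order only through this number.

\begin{theorem}\label{thm:metric}
For every $\eps>0$ there is $C=C(\eps,\pP)$ with the following property. Let $Z$ be any family of $2n$ points in any metric space. Colour a uniformly chosen half of them red and the others blue. Then
\[
\EE\big|\CP^1(Z)-\sigma_1\M^1(Z)\big|\le\eps\,\EE\,\M^1(Z)+C\,\T^1(Z).
\]
\end{theorem}

From now on, a cost without argument refers to $n$ red and $n$ blue i.i.d.\ points.

\begin{corollary}\label{cor:iid}
Let the common law of the points have compact support in $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item If $d=2$, then $(\CP^1-\sigma_1\M^1)/\sqrt{n\log n}\to0$ almost surely and in $L^1$.
\item If $d=1$, then $\CP^1/\sqrt n$ converges in law to $\sqrt2\,\sigma_1\int|\mathsf b(F(t))|\,dt$, where $F$ is the distribution function and $\mathsf b$ is a Brownian bridge.
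\end{enumerate}
\end{corollary}

Theorem~\ref{thm:metric} also applies to uniform points on the two-dimensional torus. With \cite{AGGT}, it shows that $\EE\,\CP^1/\sqrt{n\log n}$ converges there for every problem.

To treat $p>1$, call a function $\varphi$ on the vertices of a graph $G\subseteq\mathcal K_{m,m}$ \emph{normalized} if $\sum_v s(v)\varphi(v)=m$. Let $\cE_p(\varphi)=\sum_{\{u,v\}\in E_G}|\varphi(u)-\varphi(v)|^p$ and $\osc\varphi=\max\varphi-\min\varphi$. We set
\begin{equation}\label{eq:sigmap}
\sigma_{p,\lambda}=\inf\frac{\cE_p(\varphi)+\lambda(\osc\varphi)^p}{m},\qquad \sigma_p=\sup_{\lambda>0}\sigma_{p,\lambda},
\end{equation}
where the infimum is over $m\ge n_0$, $G\in\cF_m$ and normalized $\varphi$. For $p=1$ this agrees with \eqref{eq:sigma1}. A \emph{flow} on $G$ is a function $\theta:E_G\to\R$, of any sign, with $\sum_{e\ni v}\theta_e=1$ at every vertex $v$. Let $q=p/(p-1)$. We say that $\pP$ is \emph{$p$-uniform} if $\sigma_p>0$ and there is $K$ such that every feasible $G$ has a flow with
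\begin{equation}\label{eq:U}
\sum_{e\subseteq A}|\theta_e|^q\le\sigma_p^{1-q}\,\frac{|A|}2+K|\partial A|\qquad\text{for all }A\subseteq V_G.
\end{equation}

\begin{theorem}\label{thm:p}
Let $p>1$, $d\in\{1,2\}$, and let the points be uniform on $[0,1]^d$.
\begin{enumerate}[label=(\roman*)]
\item For every problem, $\EE(\CP^p-\sigma_p\M^p)_+=o(\EE\,\M^p)$.
\item If $d=2$, then $\liminf_n\EE\,\CP^p/\EE\,\M^p\ge c\,\sigma_p$ for every problem, with $c=c(p)>0$.
\item If $\pP$ is $p$-uniform, then $\EE|\CP^p-\sigma_p\M^p|=o(\EE\,\M^p)$.
\item For $p=d=2$, there is a problem for which $\EE\,\CP^2/\log n$ has no limit.
\end{enumerate}
\end{theorem}

Hence, for uniform points in the square and every $p\ge1$,
\[
\EE\,\CP^p\asymp n^{1-p/2}(\log n)^{p/2}\qquad\text{if and only if}\qquad\sigma_p>0.
\]

\begin{remark}
Problems whose feasible graphs are $\kappa$-regular are $p$-uniform, with $\sigma_p=\kappa$. So is the problem of covering the points by disjoint copies of graphs from a finite list, with an explicit constant (Section~\ref{sec:examples}). For example, allow single edges and the six-vertex tree with two vertices of degree three. Then $\sigma_p=(3/5)^{p-1}$, so that $\EE\,\CP^2/\log n\to 3/(10\pi)$ in the square. This cover is asymptotically cheaper than the optimal perfect matching.
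\end{remark}

When $\sigma_1=0$, a smaller correction may remain. It is controlled by the profile
\[
h(t)=\min\Big\{\frac{|\partial A|+1}{|s(A)|}\ :\ G\in\cF_m,\ n_0\le m\le t,\ A\subseteq V_G,\ s(A)\neq0\Big\}.
\]

\begin{theorem}\label{thm:rates}
For uniform points in $[0,1]^2$ and $n\ge n_0$,
\begin{equation}\label{eq:rates}
1+h(n)\sqrt{\log n}\ \les\ \frac{\EE\,\CP^1}{\sqrt n}\ \les\ 1+\int_{n_0}^n\frac{h(t)\,dt}{t\sqrt{\log t}}.
\end{equation}
If the integral stays bounded, then $\CP^1/\sqrt n$ converges in $L^1$ to a constant in $(0,\infty)$. For every $\alpha\in(0,1/2)$ there is a problem with degrees at most $3$ for which $\EE\,\CP^1\asymp\sqrt n\,(\log n)^\alpha$.
\end{theorem}

Among the examples of \cite{BB,GT}, the one without regular feasible graphs is the $\kappa$-MST, the minimum spanning tree with degrees at most $\kappa$.

\begin{theorem}\label{thm:mst}
Let $\pP$ be the $\kappa$-MST with $\kappa\ge3$, and let the points be uniform on $[0,1]^d$. Then $\EE\,\CP^p\asymp n^{1-p/d}$ for all $d\ge1$ and $p\ge1$. If $d=2$ and $1\le p<2$, then $n^{p/2-1}\CP^p$ converges in $L^1$ to a constant in $(0,\infty)$.
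\end{theorem}

\subsection{Comments on the proof technique}

In low dimension the main expense is to carry the local excess of one colour over long distances. We use feasible graphs as carriers. If $A\subseteq V_G$ is placed near one point and its complement near another, then $|s(A)|$ units of excess are moved by only $|\partial A|$ long edges. The coarea formula shows that for $p=1$ nothing does better. Comparing excess with boundary is a classical way to study matchings of bounded displacement \cite{La,Wh}. A related distinction between two regimes appears for invariant multicolour matchings in \cite{AAH}.

For $p>1$ the displacement has to be shared among many edges. We place the vertex $v$ at time $\varphi(v)$ along a trajectory of a vector field. This extends the Dacorogna--Moser construction \cite{DM} from an edge to a graph. It gives a fractional tiling of the sample, which we round using Carath\'eodory's theorem. For the assignment problem itself, the resulting reduction to a negative Sobolev norm is known \cite{CLPS,AST,ATV}.

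We borrow two further ideas. Joining small solutions along a path through the points comes from \cite{CCDM}. Keeping a small fraction of points out of the local optimizations, to repair subadditivity, comes from \cite{GT}.

\subsection{Further questions}
\begin{enumerate}[label=\emph{\arabic*}.]
\item For $p>1$ and $\sigma_p=0$, our general bound is only $\EE\,\CP^p=o(\EE\,\M^p)$. Is there an analogue of \eqref{eq:rates}?
\item We expect the limit in Theorem~\ref{thm:mst} to exist also for $p\ge2$, and almost surely.
\item With three or more colours the excess is a vector, and the coarea argument is lost. What replaces $\sigma_1$?
\end{enumerate}

\subsection{Structure of the paper}
Section~\ref{sec:notation} collects probabilistic and analytic tools. Section~\ref{sec:cop} presents the problems, the examples and two subadditivity inequalities. Theorems~\ref{thm:metric}, \ref{thm:rates} and~\ref{thm:mst} are proved in Section~\ref{sec:linear}, and Theorem~\ref{thm:p} in Section~\ref{sec:p}. Two estimates on the assignment problem are postponed to Section~\ref{sec:ot}.

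\section{Notation and preliminary results}\label{sec:notation}

\subsection{Families of points}
Families may contain repeated points. A coloured family $B$ is \emph{balanced} if $s(B)=0$. It is \emph{$m$-mixed} if it is not empty and $|B|\ge(2m+1)|s(B)|$. In that case it has at least $m|s(B)|$ points of each colour.

Ordering points along a measure preserving $1/d$-H\"older space-filling curve \cite[Chapter 2]{St} gives
\begin{equation}\label{eq:T}
\begin{aligned}
\T^p(Z)&\les|Z|^{1-p/2}&&\text{for every }Z\subseteq[0,1]^2\text{ and }1\le p\le2,\\
\EE\,\T^p(Z)&\les|Z|^{1-p/d}&&\text{for i.i.d.\ uniform points in }[0,1]^d\text{ and }p\ge1.
\end{aligned}
\end{equation}
If $n$ red and $n$ blue i.i.d.\ points are listed in random order, the colouring is uniform among balanced ones and independent of the positions. Statements about random colourings therefore apply to samples, conditionally on the positions.

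\begin{lemma}\label{lem:blocks}
Let $m\ge1$, and give $\{1,\dots,2n\}$ a uniform balanced colouring. There is a random partition into $m$-mixed intervals $B$ such that, if $B(i)$ is the interval containing $i$,
\[
\EE|B(i)|^t\les_{m,t}1\quad\text{for all }i\text{ and }t\ge1,\qquad
\PP\Big(\sum_B|B|^3>C_mn\Big)\les_m n^{-2}.
\]
\end{lemma}

\begin{proof}
Consider the intervals obtained from $\{1,\dots,2n\}$ by repeated halving, with rounding. Call one of them \emph{terminal} if one of its two halves is not $m$-mixed. Start from the whole set, which is mixed, and keep halving every interval that is not terminal. Singletons are not mixed, so we end with a partition into mixed terminal intervals.

By Hoeffding's inequality, an interval $I$ is terminal with probability at most $4e^{-c|I|/m^2}$. This holds both for our colouring and for independent fair colours. The lengths of the intervals containing $i$ decrease geometrically, and the first bound follows.

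Independent colours are balanced with probability $\ges n^{-1/2}$. For the second bound it is thus enough to prove superpolynomial decay for independent colours. Except with superpolynomially small probability, no interval longer than $n^{1/10}$ is terminal. The sum of $|I|^3$ over the shorter terminal intervals has mean $\les_m n$, and changes by $O(n^{3/10})$ when one colour changes. By McDiarmid's inequality it exceeds its mean by $n$ with probability at most $e^{-cn^{2/5}}$.
\end{proof}

If $z_1,\dots,z_{2n}$ are points of a metric space, any partition into intervals satisfies
\begin{equation}\label{eq:intervals}
\sum_B|B|\diam(B)^p\le\sum_{i<2n}|B(i)|^p\,\dist(z_i,z_{i+1})^p.
\end{equation}

\subsection{Optimal transport}
For a signed measure $\tau$ of total mass zero, let $\|\tau\|=\sup\{\int f\,d\tau:\Lip f\le1\}$. By Kantorovich duality and Birkhoff's theorem, $\M^1(Z)=\|\sum_{z\in Z}s(z)\delta_z\|$ for balanced $Z$.

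Let $Q=[0,1]^d$ and let $W_t$ be the Wasserstein distance of order $t$. For $d\le2$, the empirical measure $\mu$ of $n\ge2$ uniform points satisfies
\begin{equation}\label{eq:W}
\EE\,W_t(\mu,1)^t\les_tD_n^t\qquad\text{for all }t\ge1,
\end{equation}
see \cite{AKT,Le,BL1}. For an arbitrary common law on $[0,1]^2$ one has $\EE\,\M^1\les\sqrt{n\log n}$, see \cite{BL2}.

For $g$ with zero mean on $Q$, let $\|g\|_{-1,t}=\sup\{\int g\zeta:\|\nabla\zeta\|_{t/(t-1)}\le1\}$. A \emph{flux} for $g$ is a vector field $j$ with $\int j\cdot\nabla\zeta=\int g\zeta$ for all $\zeta\in C^\infty(Q)$. By duality, $\|g\|_{-1,t}$ is the least $L^t$ norm of a flux. If $\rho,\rho'$ are probability densities on $Q$ and $\rho'\ge1/2$, then \cite[Lemma 2.2]{AGT}
\begin{equation}\label{eq:peyre}
W_t(\rho,\rho')\les_t\|\rho-\rho'\|_{-1,t}.
\end{equation}

\subsection{Sobolev norms}
Let $\cM$ be the Hardy--Littlewood maximal operator, applied to the norm of a field extended by zero outside $Q$. Every $f\in W^{1,1}(Q)$ satisfies, outside a null set \cite{Ha},
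\begin{equation}\label{eq:max}
|f(x)-f(y)|\les|x-y|\big(\cM\nabla f(x)+\cM\nabla f(y)\big).
\end{equation}
The next lemma uses the Lipschitz truncation of \cite{AF}, with a choice of level as in \cite{DMS}.

\begin{lemma}\label{lem:trunc}
For $p>1$ and $\eps>0$ there is $\Lambda$ with the following property. Let $g$ be bounded with zero mean, $N=\|g\|_{-1,p}$ and $N_*=\|g\|_{-1,2p}$. Then there are a flux $j$ for $g$ and a function $f$ such that
\begin{gather*}
\|j\|_p\le N+\eps N_*,\qquad\|j\|_{2p}\le\Lambda N_*,\\
\textstyle\int gf\ge N-\eps N_*,\qquad\|\nabla f\|_q\le1,\qquad\Lip f\le\Lambda.
\end{gather*}
\end{lemma}

\begin{proof}
Let $t\in(1,q)$ be the conjugate exponent of $2p$. Fix a large integer $I$, and then $\delta\in(0,1)$ with $2^{I(q-t)}\delta^t\le1/I$. Let $j$ minimize $\|j\|_p+\delta\|j\|_{2p}$ among fluxes, and let $N_\delta\in[N,2N_*]$ be the minimum. By the Hahn--Banach theorem there is $f_0$ with
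\[
\textstyle\int gf_0=N_\delta,\qquad\nabla f_0=F_1+F_2,\qquad\|F_1\|_q\le1,\qquad\|F_2\|_t\le\delta.
\]
The maximal inequality gives $\sum_i2^{iq}|\{\cM F_1>2^i\}|\les1$. So some $\lambda\in\{2,4,\dots,2^I\}$ satisfies $\lambda^q|\{\cM F_1>\lambda\}|\les1/I$. Let $E=\{\cM F_1>\lambda\}\cup\{\cM F_2>\lambda\}$. By the choice of $\delta$,
\[
\lambda^q|E|\les1/I,\qquad\int_{Q\setminus E}|F_2|^q\le\lambda^{q-t}\delta^t\le1/I.
\]
By \eqref{eq:max}, $f_0$ agrees a.e.\ outside $E$ with a $C\lambda$-Lipschitz function $f_1$. It follows that $\|\nabla f_1\|_q\le1+CI^{-1/q}$. H\"older's inequality on $E$ then gives $\|\nabla(f_1-f_0)\|_t\les|E|^{1/(2p)}+\delta$, which tends to zero as $I\to\infty$. For large $I$, the function $f=f_1/\max\{1,\|\nabla f_1\|_q\}$ therefore satisfies $N\ge\int gf\ge N_\delta-\eps N_*$. All the claims follow.
\end{proof}

\section{Combinatorial optimization problems over bipartite graphs}\label{sec:cop}

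\subsection{Assumptions}
We use A1--A4 of \cite{GT} in the following form, with constants $n_0\ge2$, $\Delta$ and $c_0$.
\begin{enumerate}[label=A\arabic*]
\item The family $\cF_n$ is invariant under permutations of the red vertices and of the blue vertices.
\item For $n\ge n_0$ the family $\cF_n$ is not empty, and in each of its graphs all $2n$ vertices have positive degree. For $n<n_0$ the cost is set to zero.
\item All degrees are at most $\Delta$.
\item Let $G\in\cF_n$ and $G'\in\cF_{n'}$ be disjoint, with $n,n'\ge n_0$, and let $u\in G$ and $u'\in G'$ be red. There is a feasible graph on $V_G\cup V_{G'}$ whose edges outside $G\cup G'$ are of three kinds: edges from $u$ to neighbours of $u'$, edges from $u'$ to neighbours of $u$, and at most $c_0$ edges inside $V_G$.
\end{enumerate}
These hold for the assignment problem, the TSP, the $\kappa$-factor problems and the $\kappa$-MST \cite[Section 3]{GT}. We do not need the growth assumption A5 of \cite{GT}.

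\subsection{The constants $\sigma_p$}
Taking for $\varphi$ the indicator of the red vertices shows that $\sigma_p\le\Delta$. For any $\varphi$, with integrals over $[\min\varphi,\max\varphi]$,
\[
\sum_vs(v)\varphi(v)=\int s(\{\varphi>t\})\,dt,\qquad
\cE_1(\varphi)+\lambda\osc\varphi=\int\big(|\partial\{\varphi>t\}|+\lambda\big)\,dt.
\]
Hence
\begin{equation}\label{eq:coarea}
\sigma_{1,\lambda}=\inf_{G,A}\frac{|\partial A|+\lambda}{|s(A)|},
\end{equation}
and letting $\lambda\to\infty$ gives \eqref{eq:sigma1}.

Let $Z$ have $n\ge n_0$ points of each colour, and let $f$ be $1$-Lipschitz. Use a multiple of $f|_Z$ as $\varphi$ on an optimal graph. This gives
\begin{equation}\label{eq:lower}
\sigma_{p,\lambda}\,n^{1-p}\Big|\sum_{z\in Z}s(z)f(z)\Big|^p\le\CP^p(Z)+\lambda(\osc_Zf)^p.
\end{equation}
For $p=1$ we take the supremum over $f$. Applying the coarea identities to the optimal graph alone gives a second bound, so that
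\begin{equation}\label{eq:lower1}
\sigma_{1,\lambda}\M^1(Z)\le\CP^1(Z)+\lambda\diam Z,\qquad h(n)\M^1(Z)\le\CP^1(Z)+\diam Z.
\end{equation}

\subsection{Examples}\label{sec:examples}
Write $e^+$ and $e^-$ for the red and blue ends of an edge. Every flow satisfies
\begin{equation}\label{eq:flow}
\sum_vs(v)\varphi(v)=\sum_e\theta_e\big(\varphi(e^+)-\varphi(e^-)\big).
\end{equation}
Let $p>1$. If every $G\in\cF_m$ has a flow with $\sum_e|\theta_e|^q\le am$, then $\sigma_p\ge a^{1-p}$ by H\"older's inequality. Similarly, flows bounded by $a$ give $\sigma_1\ge1/a$.

\subsubsection*{Regular graphs}
Suppose that all feasible graphs are $\kappa$-regular. The indicator of the red vertices and the flow $\theta=1/\kappa$ show that $\sigma_p=\kappa$, and \eqref{eq:U} holds with $K=0$. This includes the assignment problem.

\subsubsection*{Tilings}
Let $\cH$ be a family of connected balanced bipartite graphs with uniformly bounded degrees. Let $m_H$ be the number of red vertices of $H\in\cH$, and assume that these numbers have greatest common divisor one. We tacitly add to $\cH$ the graphs obtained by exchanging colours. In the \emph{$\cH$-tiling problem}, a graph is feasible if each component is a copy of a member of $\cH$. Assumptions A1--A4 hold, with disjoint union as merging.

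If $\cH$ is finite, the problem is $p$-uniform and
\begin{equation}\label{eq:tiling}
\sigma_p=\min_{H\in\cH}\Big(\frac{m_H}{\|\theta_H\|_q^q}\Big)^{p-1},
\end{equation}
where $\theta_H$ is the flow on $H$ of least $\ell^q$ norm. Indeed, by duality the term in the minimum equals the least value of $\cE_p(\varphi)/m_H$ over normalized $\varphi$ on $H$. Repeating such a $\varphi$ on many copies of $H$ makes the penalty in \eqref{eq:sigmap} negligible, which gives one inequality. The flows $\theta_H$ give the other. They also give \eqref{eq:U}, because each component that $A$ splits contributes an edge to $\partial A$.

For the six-vertex tree of the introduction, the flow is $1$ on the four outer edges and $-1$ on the central one. This gives the value $(3/5)^{p-1}$.

\subsubsection*{Bounded degree spanning trees}
Let $\pP$ be the $\kappa$-MST with $\kappa\ge3$. If a balanced family $Z$ is partitioned into $1$-mixed blocks $B_1,\dots,B_K$, and $z_k\in B_k$, then
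\begin{equation}\label{eq:caterpillar}
\CP^p(Z)\les\sum_k|B_k|\diam(B_k)^p+\sum_{k<K}\dist(z_k,z_{k+1})^p.
\end{equation}
To see this, take in each block an alternating path from a red to a blue point that contains all points of the minority colour. Attach the other points as leaves to distinct minority points. Then concatenate the paths. The result is a spanning tree with degrees at most $3$.

\subsection{Subadditivity inequalities}
In this subsection the metric space is arbitrary. The first lemma is a variant of the subadditivity inequality of \cite{GT}.

\begin{lemma}\label{lem:chain}
Let $Z$ be partitioned into balanced groups $Z_1,\dots,Z_K$, each with at least $n_0$ red points, and let $z_k\in Z_k$. Then
\[
\CP^p(Z)-\sum_k\CP^p(Z_k)\les\sum_k\diam(Z_k)^p+\sum_{k<K}\dist(z_k,z_{k+1})^p.
\]
\end{lemma}

\begin{proof}
Take an optimal graph $G_k$ on $Z_k$ and two distinct red vertices $u_k,u_k'$ of it. For $k=2,\dots,K$, apply A4 with $G=G_k$, $u=u_k$, $u'=u'_{k-1}$, and $G'$ the graph built so far. The vertex $u'_{k-1}$ has not been used in an earlier merging, so all its neighbours lie in $Z_{k-1}$. Step $k$ therefore adds at most $2\Delta+c_0$ edges, all inside $Z_{k-1}\cup Z_k$.
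\end{proof}

\begin{lemma}\label{lem:assembly}
There is $\lambda_0=\lambda_0(p,\pP)$ with the following property. Let $m\ge1$, and let $Z$ be partitioned into balanced groups $Z_k$ with at most $m$ red points each. Suppose that the family $X$ of red points has at least $n_0m^2$ elements. Then
\[
\CP^p(Z)\le\sum_k\Big(\CP^p(Z_k)+\lambda_0\diam(Z_k)^p\Big)+\lambda_0m^{2p-2}\,\T^p(X).
\]
\end{lemma}

\begin{proof}
Number the red points along a path optimal for $\T^p(X)$. Mark those in a uniformly chosen residue class modulo $m^2$. Break into red--blue pairs every group that has a marked point or fewer than $n_0$ red points. A group has a marked point with probability at most $1/m$, and gives at most $m$ pairs. So for some residue class the total $p$-cost of the pairs is at most $n_0\sum_k\diam(Z_k)^p$.

There are at least $n_0$ pairs. List them in the order of their red points, and cut the list into bundles of between $n_0$ and $2n_0-1$ pairs. Because of the marks, the bundles occupy disjoint stretches of the path, of at most $2n_0m^2$ steps each. Hence
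\[
\sum_{\text{bundles }Y}\big(\CP^p(Y)+\diam(Y)^p\big)\les\sum_k\diam(Z_k)^p+m^{2p-2}\,\T^p(X).
\]
Order the bundles and the unbroken groups by their first red points. Consecutive first points are again at most $2n_0m^2$ steps apart. Lemma~\ref{lem:chain} concludes the proof.
\end{proof}

Taking $m=1$ and the pairs of an optimal assignment, we obtain
\begin{equation}\label{eq:growth}
\CP^p(Z)\les\M^p(Z)+\T^p(X).
\end{equation}

\section{Convergence results for linear costs and for spanning trees}\label{sec:linear}

\subsection{A deterministic upper bound}

\begin{proposition}\label{prop:carrier}
Let $G\in\cF_m$, $m\ge n_0$, and let $A\subseteq V_G$ with $b=s(A)>0$. Let $Z$ be balanced, with at least $n_0m^2$ red points, and partitioned into $m$-mixed blocks $B_k$. Then
\[
\CP^1(Z)-\frac{|\partial A|+\lambda_0}{b}\,\M^1(Z)\les m^2\Big(\sum_k|B_k|\diam(B_k)+\T^1(Z)\Big).
\]
\end{proposition}

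\begin{proof}
Choose $z_k\in B_k$, and number the blocks so that $\sum_k\dist(z_k,z_{k+1})\le\T^1(Z)$. Put $E=\sum_k|B_k|\diam(B_k)+b\,\T^1(Z)$.

\emph{Step 1. Rounding the excess.} Let $r_k\in\{0,\dots,b-1\}$ be the residue of $\sum_{i\le k}s(B_i)$ modulo $b$. It vanishes for $k=0$ and for the last block. We can write
\[
s(B_k)=bt_k+r_k-r_{k-1}.
\]
Here $t_k$ is the increment of $\lfloor b^{-1}\sum_{i\le k}s(B_i)\rfloor$, so $|t_k|\le|s(B_k)|$ and $\sum_kt_k=0$. Summation by parts gives $\|\sum_k(r_k-r_{k-1})\delta_{z_k}\|\le b\,\T^1(Z)$. Let $\tau=\sum_kt_k\delta_{z_k}$. Moving each point of $B_k$ to $z_k$, we find
\[
b\|\tau\|\le\M^1(Z)+E.
\]

\emph{Step 2. Placing copies of $G$.} Match optimally the unit masses with $t_k>0$ to those with $t_l<0$. The cost is $\|\tau\|$. For each matched pair $(k,l)$, place a copy of $G$ with $A$ in $B_k$ and $V_G\setminus A$ in $B_l$, respecting colours. Block $k$ must supply at most $m|t_k|$ points of each colour. It is $m$-mixed, so the copies can be chosen disjoint. In each copy only the edges of $\partial A$ join different blocks. By A3,
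\[
\sum_{\text{copies }Y}\big(\CP^1(Y)+\lambda_0\diam Y\big)\le(|\partial A|+\lambda_0)\|\tau\|+CE.
\]

\emph{Step 3. The remaining points.} The unused points of $B_k$ have excess $r_k-r_{k-1}$. All unused points can therefore be matched in red--blue pairs of total length at most $E$. Apply Lemma~\ref{lem:assembly} to the copies and these pairs. The claim follows because $|\partial A|\le\Delta m$ and $b\le m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric} and Corollary~\ref{cor:iid}}
Fix $\eps>0$. By \eqref{eq:lower1} with large $\lambda$, for $n\ge n_0$,
\begin{equation}\label{eq:lo}
\CP^1(Z)\ge(\sigma_1-\eps)\M^1(Z)-C_\eps\diam Z.
\end{equation}
By \eqref{eq:coarea} there are $G\in\cF_m$ and $A$ with $(|\partial A|+\lambda_0)/|s(A)|\le\sigma_1+\eps$. Passing to the complement if necessary, we have $s(A)>0$. Given any ordering $z_1,\dots,z_{2n}$ that does not depend on the colours, take the blocks of Lemma~\ref{lem:blocks}. For $n\ge n_0m^2$, Proposition~\ref{prop:carrier} and \eqref{eq:intervals} give
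\begin{equation}\label{eq:up}
\CP^1(Z)\le(\sigma_1+\eps)\M^1(Z)+C_\eps\sum_{i<2n}|B(i)|\,\dist(z_i,z_{i+1}).
\end{equation}
If the ordering is optimal for $\T^1(Z)$, the last sum has mean $\les_\eps\T^1(Z)$. For $n<n_0m^2$ both costs are $\les_\eps\diam Z\le\T^1(Z)$. This proves Theorem~\ref{thm:metric}.

In the plane, $L^1$ convergence follows from $\T^1=O(\sqrt n)$ and $\EE\,\M^1=O(\sqrt{n\log n})$. For almost sure convergence, use in \eqref{eq:up} an ordering optimal for $\T^2$. The last sum is then at most $(\T^2\sum_B|B|^3)^{1/2}$. This is almost surely $O(\sqrt n)$, by \eqref{eq:T}, Lemma~\ref{lem:blocks} and the Borel--Cantelli lemma. McDiarmid's inequality shows that $\M^1=O(\sqrt{n\log n})$ almost surely. We combine this with \eqref{eq:lo} and let $\eps\to0$.

On the line $\T^1$ is bounded, and $\M^1=n\int|F_n-F_n'|$, where $F_n$ and $F_n'$ are the two empirical distribution functions. Thus $\EE\,\M^1=O(\sqrt n)$, and the claim follows from Donsker's theorem. \qed

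\subsection{Comparison of scales}
We now prove Theorems~\ref{thm:rates} and~\ref{thm:mst}, apart from the existence of intermediate rates.

By A2 every red point is joined to a blue one. The nearest neighbour bound then gives $\EE\,\CP^p\ges n^{1-p/d}$. Together with \eqref{eq:lower1} and \eqref{eq:akt}, this proves the left inequality in \eqref{eq:rates}.

For the $\kappa$-MST, apply \eqref{eq:caterpillar} to the blocks of Lemma~\ref{lem:blocks} along a path optimal for $\T^p$, with $z_k$ the first point of $B_k$. Both sums are bounded by the right-hand side of \eqref{eq:intervals}. Hence $\EE\,\CP^p\les\EE\,\T^p\les n^{1-p/d}$.

From now on $d=2$. Let $\beta_n=n^{p/2-1}\EE\,\CP^p$ and $\delta=(2-p)/(16p)$. We treat two cases together:
\begin{enumerate}[label=(\alph*)]
\item $p=1$, $\pP$ is arbitrary, and $\epsilon(k)=h(k^{1/64})\sqrt{\log k}$;
\item $1\le p<2$, $\pP$ is the $\kappa$-MST with $\kappa\ge3$, and $\epsilon(k)=k^{-p\delta}$.
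\end{enumerate}

\begin{proposition}\label{prop:scale}
Let $k$ be large, $k^2\le n\le k^4$, and $\ell=\lfloor(n/(k+k^{3/4}))^{1/2}\rfloor$. On an enlarged probability space,
\begin{equation}\label{eq:scale}
\CP^p\le\ell^{-p}\sum_{i=1}^{\ell^2}\Gamma_i+\mathcal R,\qquad \mathcal R\ge0,\qquad\EE\,\mathcal R\les n^{1-p/2}\epsilon(k),
\end{equation}
where the $\Gamma_i$ are independent copies of the cost for $k$ uniform points of each colour. In particular, $\beta_n\le\beta_k+C\epsilon(k)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Partitioning.} Divide $Q$ into $\ell^2$ equal squares. The mean number of points of one colour in a square is $k+k^{3/4}+O(k^{1/2})$. By Chernoff's bound, all these numbers are within $k^{5/8}$ of $k+k^{3/4}$, except with probability $\les ne^{-ck^{1/4}}$. On this event, select in each square the first $k$ points of each colour. Given which square contains each point, the selected points are independent and uniform in their squares. Their rescaled costs define the $\Gamma_i$. Off the event we use fresh independent copies.

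The other points form a balanced family $Z_0$ with $|Z_0|\asymp nk^{-1/4}$. Order the squares so that consecutive ones are adjacent, and put $Z_0$ last. Lemma~\ref{lem:chain} gives
\[
\CP^p\le\ell^{-p}\sum_i\Gamma_i+\CP^p(Z_0)+C\ell^{2-p},\qquad \ell^{2-p}\le n^{1-p/2}k^{-p\delta}.
\]

\emph{Step 2. The spare points.} Divide each square into $J^2$ equal cells, with $J=\lceil k^{3/8-\delta}\rceil$. Note that $k^{3/4}J^{-2}\asymp k^{2\delta}$. Except with probability $\les ne^{-ck^\delta}$, every cell contains $k^{3/4}J^{-2}(1+O(k^{-\delta/2}))$ points of $Z_0$ of each colour. The cells then cut $Z_0$ into blocks that are $m$-mixed for every $m\le k^{\delta/4}$. By the choice of $\delta$ and by \eqref{eq:T},
\[
|Z_0|(\ell J)^{-p}+\T^p(Z_0)\les n^{1-p/2}k^{-p\delta}.
\]
In case (b), order the cells so that consecutive ones are adjacent. Then \eqref{eq:caterpillar} bounds $\CP^p(Z_0)$ by a multiple of this quantity.

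In case (a) we have $\delta=1/16$. Apply Proposition~\ref{prop:carrier} to a pair $(G,A)$ that attains $h(k^{1/64})$. This gives
\[
\CP^1(Z_0)\les h(k^{1/64})\,\M^1(Z_0)+\sqrt n\,k^{-1/32}.
\]
By the triangle inequality for $\|\cdot\|$, the cost $\M^1(Z_0)$ is at most the assignment cost of the whole sample plus those of the $\ell^2$ selected families. By \eqref{eq:akt} its mean is $\les\sqrt{n\log k}$. Moreover $h(t)\ge1/t$, so $k^{-1/32}\le\epsilon(k)$.

On the exceptional events we use $\CP^p\les n$. This proves \eqref{eq:scale}. The last claim follows from $\ell^2k\le n$.
\end{proof}

Fix a large $k_0$ and let $k_i=k_0^{2^i}$. Every $n\ge k_0^2$ lies in some interval $[k_I^2,k_I^4)$. Iterating the proposition gives
\begin{equation}\label{eq:iterate}
\beta_n\le\beta_{k_0}+C\sum_{i\le I}\epsilon(k_i).
\end{equation}
In case (a), since $h$ is non-increasing,
\[
\epsilon(k)\les\int_{k^{1/128}}^{k^{1/64}}\frac{h(t)\,dt}{t\sqrt{\log t}}.
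\]
For $k=k_0,k_1,\dots$ these intervals do not overlap. This proves the right inequality in \eqref{eq:rates}.

Suppose that the integral in \eqref{eq:rates} is bounded, or that we are in case (b). Then $\sum_i\epsilon(k_i)\to0$ as $k_0\to\infty$. By \eqref{eq:iterate}, $\limsup\beta_n\le\liminf\beta_n<\infty$, so $\beta_n$ has a limit $\beta\in(0,\infty)$.

Finally take $k=\lfloor\sqrt n\rfloor$ in \eqref{eq:scale}. By A3, moving one point changes $\Gamma_i$ by $O(1)$, so $\operatorname{Var}\Gamma_i\les k$ by the Efron--Stein inequality. The average of the $\ell^2\ges k$ variables $k^{p/2-1}\Gamma_i$ thus has variance $\les k^{p-2}\to0$. It follows that $\EE(n^{p/2-1}\CP^p-\beta)_+\to0$. Since the means converge to $\beta$, we obtain convergence in $L^1$. \qed

\subsection{Intermediate rates}
Let $S_1$ be a red root with two blue children. Let $S_{i+1}$ be a red root with two blue children, each of which has the root of a copy of $S_i$ as its only child. The tree $S_i$ has $2^i-1$ red and $2(2^i-1)$ blue vertices.

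Join the root of $S_i$ by an edge to the root of a copy with exchanged colours. For $m\ge3\cdot2^i$, attach an alternating path at one leaf so that there are $m$ vertices of each colour. Call this tree $H(i,m)$. Its degrees are at most $3$.

On a balanced tree the flow is unique, and $|\theta_e|$ is the absolute excess on either side of $e$. Thus $|\theta|\le1$ on the added path, and $|\theta|\le2^i$ on the other edges, of which there are fewer than $6\cdot2^i$. The edge between the roots cuts off a set with $|s(A)|=2^i-1$.

\begin{proposition}\label{prop:sharp}
Let $(m_i)_{i\ge1}$ be increasing, with $m_i\ge64^i$. For the problem of tiling by single edges and the trees $H(i,m_i)$, the two sides of the right inequality in \eqref{eq:rates} have the same order.
\end{proposition}

\begin{proof}
Let $i(t)$ be the number of indices with $m_i\le t$. The flows and cuts just described give $h(t)\asymp2^{-i(t)}=\sum_{i:m_i>t}2^{-i}$. The right-hand side of \eqref{eq:rates} is therefore of order
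\[
\Sigma_n=\sum_{i\ge1}2^{-i}\sqrt{\log L_i},\qquad L_i=\min\{m_i,n\}^{1/4}.
\]
Let $n\ge16$. By Proposition~\ref{prop:truncated} below, there are random $1$-Lipschitz functions $f_i$, with $\osc f_i\le L_i/\sqrt n$, such that $f=\sum_i2^{-i}f_i$ satisfies
\[
\EE\sum_zs(z)f(z)\ge(c\,\Sigma_n-C)\sqrt n.
\]
Apply \eqref{eq:flow} to $f$ on an optimal graph. An edge with $|\theta_e|\le1$ contributes at most its length $|e|$. Any other edge lies in a copy of some $H(k,m_k)$, and contributes at most
\[
2^k\Big(\sum_{i>k}2^{-i}|e|+\sum_{i\le k}2^{-i}\frac{L_i}{\sqrt n}\Big)\le|e|+\frac{2^km_k^{1/4}}{\sqrt n}.
\]
For each $k$ there are at most $6\cdot2^kn/m_k$ such edges. Hence
\[
\sum_zs(z)f(z)\le\CP^1+6\sqrt n\sum_k4^km_k^{-3/4}\le\CP^1+C\sqrt n.
\]
Since also $\EE\,\CP^1\ges\sqrt n$, we conclude that $\EE\,\CP^1\ges\sqrt n\,\Sigma_n$.
\end{proof}

Within this family, the integral condition is thus necessary for the absence of a correction. Choosing $m_i=\max\{64^i,\lceil\exp(2^{i/a})\rceil\}$ gives $h(t)\asymp(\log t)^{-a}$. With $a=1/2-\alpha$, this completes the proof of Theorem~\ref{thm:rates}.

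\section{Convergence results for superlinear costs}\label{sec:p}

In this section $p>1$, $d\le2$ and $D=D_n$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability as $n\to\infty$.

\subsection{General facts}\label{sec:facts}
Divide $Q$ into equal cells of side $r$, where $r\asymp n^{-1/4}$ if $d=1$ and $r\asymp n^{-1/2}\log n$ if $d=2$. Then $D=o(r)$. Let $\mu$ and $\nu$ be the empirical probability measures of the red and blue points. Let $\bar\mu$ and $\bar\nu$ be the densities obtained by averaging them on each cell. Set
\[
g=\bar\mu-\bar\nu,\qquad N=\|g\|_{-1,p},\qquad N_*=\|g\|_{-1,2p}.
\]
We have
\begin{gather}
\|\bar\mu-1\|_\infty+\|\bar\nu-1\|_\infty=o(1),\label{eq:f1}\\
W_{2p}(\mu,\bar\mu)+W_{2p}(\nu,\bar\nu)+r\|g\|_1=o(D),\label{eq:f2}\\
N\le N_*=O(D).\label{eq:f3}
\end{gather}
Indeed, \eqref{eq:f1} follows from Chernoff's bound, since $nr^d\ges(\log n)^2$. Apply \eqref{eq:W} in each cell, conditionally on the numbers of points. The distances in \eqref{eq:f2} are then $O(\sqrt{r/n})$ if $d=1$ and $O(\sqrt{\log\log n/n})$ if $d=2$. Also $r\,\EE\|g\|_1\les r(nr^d)^{-1/2}=o(D)$. Finally, when $\bar\mu,\bar\nu\le2$, integrating \eqref{eq:max} against an optimal coupling gives $N_*\les W_{2p}(\bar\mu,\bar\nu)$. This is $O(D)$ by \eqref{eq:W} and \eqref{eq:f2}.

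By \eqref{eq:T}, the red points $X$ satisfy $\T^p(X)=o(nD^p)$. Moreover $(\M^p)^2\le n\M^{2p}$ and $\T^p(X)^2\le n\T^{2p}(X)$. So \eqref{eq:growth} and \eqref{eq:akt} give
\begin{equation}\label{eq:ui}
\EE\,(\CP^p)^2+\EE\,(\M^p)^2\les(nD^p)^2.
\end{equation}

\subsection{Upper bound}
Fix a graph $G\subseteq\mathcal K_{m,m}$ on the full vertex set $V$, a normalized $\varphi$, and $\lambda\ge0$. For $\xi=(\xi_v)_v\in Q^V$ put
\[
\Psi_t(\xi)=\sum_{\{u,v\}\in E_G}|\xi_u-\xi_v|^t+\lambda\diam(\xi)^t.
\]
Note that $\Psi_t^{1/t}$ is a seminorm.

\begin{proposition}\label{prop:tile}
Let $j$ be a flux for $g$ with $\|j\|_{2p}=O(D)$. The sample can be partitioned into colour-preserving copies $\xi$ of $V$, and red--blue pairs of total $p$-cost $o(nD^p)$, so that for both $t=1$ and $t=p$,
\[
\sum_{\text{copies }\xi}\Psi_t(\xi)\le n\,\frac{\cE_t(\varphi)+\lambda(\osc\varphi)^t}{m}\,\|j\|_t^t+o(nD^t).
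\]
\end{proposition}

\begin{proof}
\emph{Step 1. The trajectories.} Extend $\bar\mu$, $\bar\nu$ and $j$ by reflection in the faces of $Q$, with the normal component of $j$ changing sign. Convolve them with a smooth radial kernel of radius $1/n$. This preserves \eqref{eq:f1}, \eqref{eq:f2} and the flux relation, and does not increase the norms of $j$. So we may assume that these functions are smooth and that $j$ is tangent to the faces. By \eqref{eq:f1} we may also assume $\bar\mu,\bar\nu\ge1/2$.

Let $(\Phi_\tau)_{\tau\in\R}$ be the group of diffeomorphisms of $Q$ generated by $w=j/\bar\nu$. Let $\rho_\tau$ be the image of $\bar\nu$ under $\Phi_\tau$. For smooth $\zeta$, the group property gives
\[
\frac d{d\tau}\int\zeta\rho_\tau=\int\nabla(\zeta\circ\Phi_\tau)\cdot j=\int(\zeta\circ\Phi_\tau)\,g.
\]
Put $\eta=\|g/\bar\nu\|_\infty=o(1)$. For $\zeta\ge0$ the last integral is at most $\eta\int\zeta\rho_\tau$ in absolute value. By Gronwall's lemma, $\rho_\tau\le e^{\eta|\tau|}\bar\nu$. Differentiating once more,
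\[
\Big|\frac{d^2}{d\tau^2}\int\zeta\rho_\tau\Big|=\Big|\int\big((\nabla\zeta\cdot w)\circ\Phi_\tau\big)\,g\Big|\le\eta e^{\eta|\tau|}\int|\nabla\zeta||j|.
\]
Taylor's formula now yields, for fixed $\tau$,
\begin{equation}\label{eq:taylor}
\|\rho_\tau-\bar\nu-\tau g\|_{-1,2p}=o(D).
\end{equation}
Uniformly for bounded $\tau$, we also have $\int|w|^t\rho_\tau\le(1+o(1))\|j\|_t^t$ for $t\in\{1,p,2p\}$.

\emph{Step 2. A fractional tiling.} Add a constant to $\varphi$ so that its mean is $0$ on the blue vertices and $1$ on the red ones. Let $\gamma$ be the law of $(\Phi_{\varphi(v)}(z))_{v\in V}$ when $z$ has density $\bar\nu$. Bound distances by lengths of trajectories and use Jensen's inequality. For $t\in\{1,p\}$ this gives
\begin{equation}\label{eq:gamma}
\int\Psi_t\,d\gamma\le\big(\cE_t(\varphi)+\lambda(\osc\varphi)^t\big)\|j\|_t^t+o(D^t),\qquad\int\diam^{2p}d\gamma=O(D^{2p}).
\end{equation}
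Let $\rho^+$ and $\rho^-$ be the averages of the red and of the blue marginals of $\gamma$. Since $\bar\nu+g=\bar\mu$, estimates \eqref{eq:taylor} and \eqref{eq:peyre} give
\[
W_{2p}(\rho^+,\bar\mu)+W_{2p}(\rho^-,\bar\nu)=o(D).
\]

Take a second grid, of mesh $\omega$ with $n^{-1/d}\ll\omega\ll D$. Such a mesh exists because $d\le2$. Move each sample point to the centre of its cell in this grid, and call the resulting measures $\hat\mu$ and $\hat\nu$. By \eqref{eq:f2}, they are at distance $o(D)$ from $\rho^+$ and $\rho^-$ in $W_{2p}$.

Now move each red coordinate of $\xi\sim\gamma$ by the kernel of an optimal coupling from $\rho^+$ to $\hat\mu$. Move the blue coordinates in the same way. Each coordinate moves by $o(D)$ in $L^{2p}$, so the new law $\hat\gamma$ still satisfies \eqref{eq:gamma}. The measure $\pi=(n/m)\hat\gamma$ lives on tuples of centres. Its red marginals add up to $n\hat\mu$ and its blue marginals to $n\hat\nu$.

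\emph{Step 3. Rounding.} These two sums of marginals, and the integrals of $\Psi_1$, $\Psi_p$ and $\diam^{2p}$, are $2\omega^{-d}+3=o(n)$ linear functionals of $\pi$. By Carath\'eodory's theorem for cones, we may keep their values and assume that $\pi$ has $o(n)$ atoms. Write $\pi=\pi_1+\pi_2$, where $\pi_1$ carries the integer parts of the weights. Then $\pi_2$ has mass $o(n)$. By the Cauchy--Schwarz inequality and \eqref{eq:gamma},
\[
\int\diam^p\,d\pi_2=o(nD^p).
\]

For each unit of mass of $\pi_1$, choose sample points of the right colours in the prescribed cells. As $\pi_1\le\pi$, the chosen points can all be distinct. These are the copies of $V$.

The centres of the remaining red and blue points are counted by the sums of the red and of the blue marginals of $\pi_2$. A fixed pairing of the red and blue vertices of $V$ couples these two measures, with $p$-cost at most $m\int\diam^p\,d\pi_2$. By Birkhoff's theorem some matching does at least as well. Returning from centres to sample points moves every point by $O(\omega)=o(D)$. By Minkowski's inequality this only adds errors of the stated size.
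\end{proof}

\begin{corollary}\label{cor:upper}
For every problem, $\CP^p\le\sigma_pnN^p+o(nD^p)$.
\end{corollary}

\begin{proof}
Take $\lambda=\lambda_0$ from Lemma~\ref{lem:assembly}. Choose a feasible $G$ and a normalized $\varphi$ within $\eps$ of the infimum $\sigma_{p,\lambda_0}\le\sigma_p$, and take $j$ from Lemma~\ref{lem:trunc}. Applying Lemma~\ref{lem:assembly} to the partition of Proposition~\ref{prop:tile} gives
\[
\CP^p\le(\sigma_p+\eps)\,n\,(N+\eps N_*)^p+o(nD^p).
\]
Let $\eps\to0$ and use \eqref{eq:f3}.
\end{proof}

\subsection{Lower bound}

\begin{proposition}\label{prop:lowerp}
If $\pP$ is $p$-uniform, then $\CP^p\ge\sigma_pnN^p-o(nD^p)$.
\end{proposition}

\begin{proof}
Take $f$ from Lemma~\ref{lem:trunc}. Extend it by reflection, and convolve it with a smooth radial kernel of radius $Lr$. The result $\tilde f$ satisfies $\Lip\tilde f\le\Lambda$, $\|\nabla\tilde f\|_q\le1$ and $\|\tilde f-f\|_\infty\le\Lambda Lr$. On a cell $U$ of side $r$, its gradient oscillates by at most $C\Lambda/L$. Let $b_U=\sup_U|\nabla\tilde f|$. For a large fixed $L$ we then have $\sum_Ur^db_U^q\le(1+\eps)^q$. By \eqref{eq:f2},
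\begin{equation}\label{eq:test}
\sum_zs(z)\tilde f(z)\ge n(N-\eps N_*)-o(nD).
\end{equation}

Consider an optimal graph, with a flow $\theta$ as in \eqref{eq:U}. Taking for $A$ the two ends of an edge shows that $\theta$ is uniformly bounded.

Only $o(n)$ edges join different cells. Indeed, such an edge is either longer than $\sqrt{rD}$, or has an end within $\sqrt{rD}$ of the boundary of a cell. There are $o(n)$ edges of the first kind because $\CP^p=O(nD^p)$, and $O(n\sqrt{D/r})=o(n)$ of the second kind. By H\"older's inequality, these edges contribute $o(nD)$ to the right-hand side of \eqref{eq:flow} for $\tilde f$.

For the other edges, apply \eqref{eq:U} to the set $A_U$ of sample points in $U$. By \eqref{eq:f1} we have $|A_U|\le2(1+o(1))nr^d$, and we have just seen that $\sum_U|\partial A_U|=o(n)$. Their contribution is therefore at most
\[
(\CP^p)^{1/p}\Big(\sum_Ub_U^q\sum_{e\subseteq A_U}|\theta_e|^q\Big)^{1/q}\le(1+\eps+o(1))\,(\CP^p)^{1/p}\sigma_p^{-1/p}n^{1/q}.
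\]
Compare with \eqref{eq:test} and let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:p}}
The assignment problem is $p$-uniform with constant $1$. Corollary~\ref{cor:upper} and Proposition~\ref{prop:lowerp} thus give
\begin{equation}\label{eq:MN}
\M^p=nN^p+o(nD^p).
\end{equation}
Applied to $\pP$, the same two results give (i) and (iii) in probability. By \eqref{eq:ui} they also hold in $L^1$.

For (ii), choose $\lambda$ with $\sigma_{p,\lambda}\ge\sigma_p/2$. Let $L=n^{1/(4p)}$ and $R=L/\sqrt n$. By \eqref{eq:lower}, Jensen's inequality and Proposition~\ref{prop:truncated}, for large $n$,
\[
\EE\,\CP^p+\lambda R^p\ge c(p)\,\sigma_p\,n^{1-p}(n\log n)^{p/2}=c(p)\,\sigma_p\,nD^p.
\]
Since $R^p=n^{1/4-p/2}=o(nD^p)$, the claim follows from \eqref{eq:akt}.

For (iv), let $O(k,\kappa)$ be the graph in which the red vertex $i$ is joined to the blue vertices $i,\dots,i+\kappa-1$ modulo $k$. For even $m\ge12$, let $H_m$ consist of $O(m/2,5)$ and $O(m/2,6)$, joined by one edge. Every flow vanishes on that edge. The flow of least energy equals $1/5$ on the first part and $1/6$ on the second, so its energy is $11m/60$.

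Let $\cH_i=\{\mathcal K_{6,6},\mathcal K_{7,7},H_{m_1},\dots,H_{m_i}\}$, where $m_1=12$ and the later $m_i$ are chosen inductively. By \eqref{eq:tiling} and (iii), the ratio $\EE\,\CP^2/\EE\,\M^2$ for $\cH_i$ tends to $60/11$. Choose $n_i>m_i$ at which it exceeds $60/11-1/i$, and then an even $m_{i+1}>n_i$. Let $\pP$ be the tiling problem for $\bigcup_i\cH_i$. At size $n_i$ it has the same feasible graphs as $\cH_i$. The upper limit of its ratio is therefore at least $60/11$.

At size $n=m_i$, take the matching of Proposition~\ref{prop:spread}, with lengths $t_1\le\dots\le t_n$. Build $O(n/2,6)$ on the $n/2$ shorter pairs and $O(n/2,5)$ on the others. In each half, number the pairs along a path of squared cost $O(1)$ through their red points, as \eqref{eq:T} allows. Adding one edge gives a copy of $H_n$. By Minkowski's inequality,
\[
(\CP^2)^{1/2}\le\Big(5\sum_{k\le n}t_k^2+\sum_{k\le n/2}t_k^2\Big)^{1/2}+C.
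\]
By Proposition~\ref{prop:spread}, \eqref{eq:ui} and \eqref{eq:ast}, the lower limit of the ratio is at most $5+\sqrt\pi/4<5.45<60/11$. In view of \eqref{eq:ast}, this proves (iv). \qed

\section{Bounds for the Euclidean assignment problem}\label{sec:ot}

In this section the points are uniform on $[0,1]^2$.

\subsection{Matching with a truncated distance}
Let $\M_R$ be the assignment cost for the metric $\min\{|x-y|,R\}$. By duality, it is the maximum of $\sum_zs(z)f(z)$ over $1$-Lipschitz functions $f$ with $\osc f\le R$. The following is a localized form of the lower bound of \cite{AKT}.

\begin{proposition}\label{prop:truncated}
There are absolute constants $c,C>0$ such that, for $2\le L\le n^{1/4}$ and $R=L/\sqrt n$,
\[
\EE\,\M_R\ge\big(c\sqrt{\log L}-C\big)\sqrt n.
\]
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Take a randomly shifted grid of mesh $R$, and consider its $\asymp R^{-2}$ squares $U$ contained in $Q$. Let $n_U$ be the smaller of the numbers of red and blue points in $U$, and let $s(U)$ be their difference. Let $\M_U$ be the assignment cost, for $p=1$, between the first $n_U$ points of each colour in $U$. By \eqref{eq:akt}, $\EE\,\M_U\ges RL\sqrt{\log L}$. Hence $\EE\sum_U\M_U\ges\sqrt{n\log L}$.

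Take a matching optimal for $\M_R$. In each $U$, keep its pairs that join two selected points, and match the other selected points arbitrarily. A selected red point is rematched only if its partner lies outside $U$, or is one of at most $|s(U)|$ unselected points. If $K$ is the number of pairs separated by the grid, we get
\[
\sum_U\M_U\le\sqrt2\,\Big(\M_R+RK+R\sum_U|s(U)|\Big).
\]
A pair of length $t$ is separated with probability at most $2\min\{t/R,1\}$, so $R\,\EE K\le2\,\EE\,\M_R$. Finally $\EE|s(U)|\le\sqrt2L$, so the last term has mean $\les L/R=\sqrt n$.
\end{proof}

\subsection{A nearly optimal matching with unequal lengths}

\begin{proposition}\label{prop:spread}
For even $n$ there is a matching whose lengths $t_1\le\dots\le t_n$ satisfy
\[
\sum_{k\le n}t_k^2\le(1+o(1))\frac{\log n}{2\pi},\qquad\sum_{k\le n/2}t_k^2\le(Y_n+o(1))\frac{\log n}{2\pi},
\]
where $o(1)$ is meant in probability, $Y_n\ge0$ and $\limsup_n\EE\,Y_n\le\sqrt\pi/4$.
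\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec:facts} with $p=2$, and set $a=D/\sqrt{2\pi}$.

\emph{Step 1. Concentration of $N$.} The distance $W_2(\mu,\nu)$ is a $\sqrt{2/n}$-Lipschitz function of the $2n$ points. By the Poincar\'e inequality on the cube, its variance is $O(1/n)=o(D^2)$. So \eqref{eq:ast} and \eqref{eq:MN} show that $N/a\to1$ in probability.

The convergence also holds in $L^2$. On the event $1/2\le\bar\mu,\bar\nu\le2$, the proof of \eqref{eq:f3} bounds the fourth moment of $N/D$. The complement has probability at most $Cne^{-c(\log n)^2}$, and $N\les r^{-2}$ always.

\emph{Step 2. The first moment of the flux.} Let $j=\nabla\psi$, where $-\Delta\psi=g$ with Neumann boundary conditions. Then $\|j\|_2=N$. Reflection and the Calder\'on--Zygmund inequality on the torus give $\|j\|_4\les N_*$. Reflection also shows that the gradient of the Green function is $\les|x-y|^{-1}$. Hence, for fixed $x$, the vector $j(x)$ is a sum of $n$ i.i.d.\ centred vectors of norm $\les1/(nr)=o(D)$.

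A centred Gaussian vector $\Xi$ in the plane satisfies $\EE|\Xi|\le\frac{\sqrt\pi}2(\EE|\Xi|^2)^{1/2}$. Indeed, $\EE|\Xi|$ is a concave symmetric function of the two eigenvalues of the covariance, and equality holds when they coincide. We claim that, uniformly in $x$,
\[
\EE|j(x)|\le\Big(\frac{\sqrt\pi}2+o(1)\Big)\big(\EE|j(x)|^2\big)^{1/2}+o(D).
\]
This is trivial where $\EE|j(x)|^2\le D/(nr)$. Along any sequence of other points it follows from Lindeberg's theorem, applied to the normalized sums. Integrating in $x$ and using Step~1, we find $\limsup_n\EE\|j\|_1/a\le\sqrt\pi/2$.

\emph{Step 3. The matching.} Apply Proposition~\ref{prop:tile} to this $j$, with $G$ a single edge and $\lambda=0$. We obtain a perfect matching with
\[
\frac1n\sum_kt_k^2\le(1+o(1))a^2,\qquad\bar t:=\frac1n\sum_kt_k\le\|j\|_1+o(D).
\]
The first bound is the first claim. Let $S=\sum_{k\le n/2}t_k$. Then $S+nt_{n/2}/2\le n\bar t$, and the arithmetic--geometric mean inequality gives
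\[
\sum_{k\le n/2}t_k^2\le S\,t_{n/2}\le\frac{n\bar t^{\,2}}2.
\]
Since also $\bar t\le(1+o(1))a$, the second claim holds with $Y_n=\|j\|_1/(2a)$.
\end{proof}

\end{document}
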